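# The value of the response in extreme partial least-squares: minimax rates and a computational threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extreme partial least-squares uses a response variable to find the few directions in which a $p$-dimensional covariate is heavy-tailed. We study its inverse regression model when $p$ grows with the sample size $n$. The signal has fixed dimension and dominates a power tail of index $a<1/2$. The noise may depend arbitrarily on the response, and its one-dimensional projections have bounded moments of order $q>1/a$. With $\rho=a-1/q$, the minimax rate for the signal subspace is $\min(1,p/n)^{\rho}$, whether or not the response is observed. With the response, this rate is attained in polynomial time. Without it, a new polynomial-time procedure attains the rate when $n\gtrsim p^{\max(1,1/(4\rho))}\log^2 n$. For one direction and a small enough signal constant, we prove lower bounds for statistical query algorithms and low-degree tests. They show a polynomial gap whenever $\rho<1/4$, and they match the exponent $1/(4\rho)$ if moreover $q\ge 2/a$.

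*Keywords:* Extreme-value analysis, Dimension reduction, Minimax rate, Statistical-computational gap.

*2020 MSC:* 62G32, 62H25, 62C20, 68Q17.

## 1. Introduction

Extreme events provide few observations, so their statistical analysis in high dimension relies on dimension reduction. Two families of methods are available. Unsupervised methods look for the subspace that carries the extremes of a vector $X\in\mathbb R^p$. The main example is principal component analysis (PCA) for extremes [10, 13]; see [7] for the choice of the number of components in high dimension. Supervised methods also use a response $Y$. They rest on tail conditional independence [1, 15], on a tail single-index model [28], or on an inverse regression model [6].

The last approach, extreme partial least-squares (EPLS), is due to Bousebata, Enjolras and Girard [6]. Its model is $X=g(Y)\beta+\varepsilon$, and it needs neither a linearity condition nor independence between $\varepsilon$ and $Y$. The direction $\beta$ is identified because $g(Y)$ has a heavier tail than $\varepsilon$. The theory in [6] covers one direction and fixed $p$. It has been extended to shrinkage estimators [2], functional covariates [16], and dependent or missing data [17]. These works give upper bounds, under moment conditions that keep the norm of the noise of constant order. For ordinary PLS, the effect of a growing dimension is a central topic [8, 9]. We know of no counterpart for EPLS.

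Two questions therefore arise. The first is how far the curse of dimensionality can be avoided in this model. The second comes from a remark in [6] that $g(Y)$ drives the tail of $\|X\|$. In fixed dimension, the informative observations can thus be recognized from their norm, without looking at $Y$. What, then, does a supervised method gain over an unsupervised one?

We address both questions in the model with $K$ directions, for fixed $K$. Suppose that the signal dominates a power tail of index $a<1/2$, and that the projections of the noise have bounded moments of order $q>1/a$. Put $\rho=a-1/q$. The minimax rate is $(p/n)^\rho$ for $n\ge p$. It is attained by averaging well-chosen groups of exactly $p$ observations, whatever the values of $a$ and $q$. The response does not improve this rate. Its role is to say which observations to average, and finding them without it is a computational problem with a transition at $\rho=1/4$.

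For $K=1$, $\rho<1/4$, $q\ge2/a$ and a small signal constant, the worst-case sample sizes are as follows, up to factors $p^{o(1)}$.

| Data and method | Sample size | Result |
|---|---|---|
| $(X,Y)$, polynomial time | $p$ | Theorem 1 |
| $X$ only, unlimited computation | $p$ | Theorem 1 |
| $X$ only, polynomial time | at most $p^{1/(4\rho)}$ | Theorem 2 |
| $X$ only, statistical queries or low-degree tests | at least $p^{1/(4\rho)}$ | Theorem 3 |
| $X$ only, observations of largest norm | at least $p^{1/(2a)}$ | Proposition 3 |

The closest computational results concern sparse PCA [4], a sparse vector planted in a Gaussian subspace [22, 24], and non-Gaussian component analysis [11, 12]. Our algorithm has to handle noise with an unknown law, finitely many moments and arbitrary dependence on the signal. For general matrices and even $q$, Hopkins and Tiegel [18] approximate the $2\to q$ norm within a factor $p^{1/4-1/(2q)}$. That guarantee does not locate the signal when all its sampled values are much smaller than $\sqrt p$. A single noisy observation can then dominate the empirical norm, and this is the regime of our threshold when $q>2/a$.

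Several ingredients are borrowed. Slicing comes from [21], and the selection of $K$ vectors follows the barycentric spanners of [3]. Our iteration resembles the truncated power method [29], started from data points as in [24]. Lemma 1 is in the spirit of the counting lemma of [23] and of the bounds in [26]. The lower bounds use the frameworks of [14, 20] and the polynomial moment correction of [11]. The main new steps are a doubling schedule that amplifies a vanishing correlation with the signal, and a construction that hides all observable scales of a Pareto signal at once.

Section 2 presents the model and Section 3 its minimax theory. The unsupervised algorithm is given in Section 4 and the computational lower bounds in Section 5. Section 6 lists what remains open. All proofs are in the Appendix.

## 2. Multi-index model in high dimension

Fix an integer $K\ge1$ and real numbers $a\in(0,1/2)$, $q>1/a$, $\kappa>0$ and $t_0\in(0,1/(2K)]$. Set $\rho=a-1/q$. The letters $c,C$ denote positive constants that depend only on these parameters and may change from line to line. For $p\ge 2K$, consider the model of [6, Section 4]:

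**(M$_K$)** $X=Bg(Y)+\varepsilon$, where $B$ is a $p\times K$ matrix with orthonormal columns, $g:\mathbb R\to\mathbb R^K$ is measurable, and $Y$ has a continuous distribution function $F$.

The target is the column space $V$ of $B$. We make two assumptions.

**(A$_1$)** For every $t\in(0,t_0]$, there are intervals $J_1(t),\dots,J_{2K}(t)$, not necessarily distinct, such that $\mathbb P(Y\in J_\ell(t))\ge t$ for all $\ell$ and the following holds. For each unit vector $w\in\mathbb R^K$, one of the functions $\pm w^\top g$ is at least $\kappa t^{-a}$ throughout one of these intervals.

**(A$_2$)** $\mathbb E|u^\top\varepsilon|^q\le1$ for every unit vector $u\in\mathbb R^p$.

Let $\mathcal P_p$ be the class of all such models. The bound $1$ in (A$_2$) fixes the unit of measurement. The noise need not be centered, and its norm may be of order $\sqrt p$. Assumption (A$_1$) only bounds the signal from below. It covers the regularly varying setting of [6], in which the condition for asymptotic normality forces the tail-index of the signal below $1/2$.

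**Proposition 1.** *Let $1-F$ be regularly varying with index $-1/\gamma<0$. Let $g_1,\dots,g_K$ be regularly varying with indices $0<c_1<\dots<c_K$, and let $y_t$ satisfy $1-F(y_t)=t$. If $\liminf_{t\to0}t^ag_1(y_t)>0$, then (A$_1$) holds for some $\kappa$ and $t_0$. This applies to every $a<\gamma c_1$. For a Pareto response and power links, one may take $a=\gamma c_1$ and $t_0=1/(2K)$.*

For a $K$-dimensional subspace $W$ with orthogonal projector $\Pi_W$, define
$$
r(W)=\min_{u\in W,\ \|u\|=1}\|B^\top u\|,\qquad \Delta(W,V)=\|\Pi_W-\Pi_V\|^2=1-r(W)^2 .
$$
Matrix norms are operator norms. For $K=1$, $\Delta$ is the squared sine used in [6].

## 3. Estimators and minimax rate

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. For a set of indices $I$, write $\bar X_I$, $\bar g_I$ and $\bar\varepsilon_I$ for the averages of $X_i$, $g(Y_i)$ and $\varepsilon_i$ over $I$.

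A *$k$-frame* is a matrix $H=(\bar X_{I_1},\dots,\bar X_{I_K})$ with $|I_1|=\dots=|I_K|=k$. The sets may overlap. We write $\sigma(H)$ for its $K$th singular value.

Each of our estimators draws up a list of $p$-frames, selects the one with the largest $\sigma(H)$, and returns its column space. Ties and free choices are resolved by fixed measurable rules. A span of dimension less than $K$ is completed to dimension $K$. For $n\ge p$, the first two estimators are:

- **Supervised estimator $\hat V_Y$.** Sort the sample by decreasing $Y_i$ and form $\lfloor n/p\rfloor$ consecutive slices of size $p$. List the frames made of slices.
- **Exhaustive estimator $\hat V_{\rm all}$.** List all $p$-frames.

The first is computed in polynomial time. The second ignores the response, but its list is exponentially long. Neither uses $a$, $q$, $\kappa$ or $t_0$.

**Theorem 1.** *Let $p\ge2K$.*

*(i) For $n\ge p$ and $\hat V\in\{\hat V_Y,\hat V_{\rm all}\}$,*
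$$
\sup_{\mathcal P_p}\mathbb E\,\Delta(\hat V,V)\le C\,(p/n)^{2\rho}.
$$

*(ii) For $n\ge1$ and every estimator $\hat V$ based on $(X_i,Y_i)_{i\le n}$,*
$$
\sup_{\mathcal P_p}\mathbb E\,\Delta(\hat V,V)\ge c\,\min(1,p/n)^{2\rho}.
$$
*This remains true if $Y$ has a known Pareto law and the links are known power functions.*

Uniformly consistent estimation is thus possible exactly when $p/n\to0$, with or without the response. The rule of using $p$ exceedances also applies to the original EPLS estimator, which is proportional to
$$
\hat v(y)=\sum_{i\in I}(Y_i-\bar Y_I)X_i,\qquad I=\{i:Y_i\ge y\}.
$$

**Proposition 2.** *Let $K=1$, and let $F$ and $g$ be fixed. Assume that the density of $Y$ and the link $g$ are regularly varying with indices $-1/\gamma-1$ and $c_1>0$, where $\gamma>0$ and $2\gamma(c_1+1)<1$. Assume (A$_2$) with $q>1/(\gamma c_1)$. If $p\to\infty$, $p/n\to0$ and $1-F(y_n)=p/n$, then*
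$$
\Delta(\operatorname{span}\hat v(y_n),V)=O_{\mathbb P}\big((n/p)^{2/q}/g(y_n)^2\big).
$$

For a Pareto response and a power link, this is the rate of Theorem 1 with $a=\gamma c_1$.

## 4. Polynomial-time estimation without the response

The usual substitute for the response is the norm of $X$, as in [13]. In high dimension it can be very costly.

**Proposition 3.** *Let $K=1$ and $n,p\to\infty$ with $n=o(p^{1/(2a)})$. If $\hat V$ depends only on the $\lfloor n/4\rfloor$ vectors $X_i$ of largest Euclidean norm, then $\sup_{\mathcal P_p}\mathbb E\,\Delta(\hat V,V)\to1$.*

We use instead the projection on the current estimate as a surrogate response. Given a $K$-dimensional subspace $W$, a batch $\mathcal B$ of indices and an integer $k\le|\mathcal B|$, define the $k$-frame $\mathcal U(W,\mathcal B,k)=(h_1,\dots,h_K)$ as follows. For $\ell=1,\dots,K$:

- choose a unit vector $u_\ell\in W$ orthogonal to $h_1,\dots,h_{\ell-1}$;
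- let $h_\ell=\bar X_I$, where $I$ maximizes $|u_\ell^\top\bar X_I|$ over the subsets of $\mathcal B$ of size $k$.

The maximizer consists of the $k$ largest or the $k$ smallest projections $u_\ell^\top X_i$, so it is easy to compute.

Let $R=\lceil\log_2n\rceil$ and $J=\lfloor\log_2p\rfloor$. Form $R$ disjoint groups of observations. Each group consists of disjoint batches $\mathcal B_0,\dots,\mathcal B_J$ of size $m=\lfloor n/(R(J+1))\rfloor$. For each group, and each $K$-tuple of observations in its batch $\mathcal B_0$, run the following steps.

1. **Initialization.** Let $W_0$ be the span of the tuple.
2. **Doubling.** For $j=1,\dots,J$, let $W_j=\operatorname{span}\mathcal U(W_{j-1},\mathcal B_j,2^j)$.
3. **Output.** Add $\mathcal U(W_J,\{1,\dots,n\},p)$ to the list.

Let $\hat V_X$ be the estimator associated with this list. It uses $O(n^{K+1}p)$ arithmetic operations and has no tuning parameter other than $K$.

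**Theorem 2.** *There are constants $C_0,C$ such that, if $n\ge p\ge2K$ and*
$$
n\ge C_0\,p^{\max(1,\,1/(4\rho))}\log^2n,
$$
*then $\sup_{\mathcal P_p}\mathbb E\,\Delta(\hat V_X,V)\le C\,(p/n)^{2\rho}$.*

Informally, an average of $k$ extreme observations has correlation at least of order $\min\{1,\sqrt{k/p}\,(m/k)^\rho\}$ with $V$. A correlation of order $(k/m)^\rho$ suffices to select the next $2k$ extremes. Comparing these quantities at $k=1$ and at $k=p$ gives the two exponents.

**Remark 1.** Suppose also that $\mathbb E\|\varepsilon\|^q\le d^{q/2}$ for a known integer $d\in[2K,p]$. Then Theorems 1 and 2 hold with $d$ in place of $p$, in the estimators and in the bounds. Indeed, the upper bounds use the ambient dimension only through Lemma 1, and the lower bound follows by embedding $\mathbb R^d$ in $\mathbb R^p$. In this form, $p$ may be arbitrarily larger than $n$.

**Remark 2.** For $\hat V_{\rm all}$ and $\hat V_X$, the proofs allow arbitrary Borel sets in (A$_1$) and do not use the continuity of $F$. The response may therefore be latent. This covers $X=BZ+\varepsilon$ whenever $Z$ is regularly varying, $\liminf_{z\to\infty}z^{1/a}\mathbb P(\|Z\|>z)>0$, and the support of its spectral measure spans $\mathbb R^K$. It suffices to take the events that $Z$ is large and lies in a narrow cone around one of $K$ linearly independent support points.

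## 5. Computational lower bounds

A *statistical query algorithm of precision $n$* [14] accesses the law of $X$ through measurable functions $\chi:\mathbb R^p\to[0,1]$. If $x=\mathbb E\chi(X)$, an oracle returns $x$ with an error of at most
$$
\max\big(1/n,\sqrt{x(1-x)/n}\big).
$$
This mimics the accuracy of an average over $n$ observations. Queries may be adaptive and randomized, and the computation between them is unrestricted. A second standard model consists of tests based on low-degree polynomials of the whole sample [20].

**Theorem 3.** *Let $K=1$ and $\bar\rho=\max(\rho,a/2)$. There is $\kappa_0=\kappa_0(a,q)>0$ such that the following holds for $\kappa\le\kappa_0$. Fix $\delta\in(0,1/(4\bar\rho))$ and put $\eta=\delta\bar\rho/2$. For all large $p$, there are models $P_\beta\in\mathcal P_p$, indexed by unit vectors $\beta$, with $V=\operatorname{span}\beta$, a Pareto response and a linear link, which have the following properties. Let $\beta$ be uniform on the sphere and let*
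$$
n\le p^{1/(4\bar\rho)-\delta}.
$$

*(i) There is an oracle of precision $n$ for which every algorithm making at most $\exp(p^\eta)$ queries about $X$ satisfies*
$$
\mathbb E\,\Delta(\hat V,V)\ge1-2/p .
$$

*(ii) There are a rotation-invariant law $Q$ on $\mathbb R^p$ satisfying (A$_2$), and a law $P^\circ$ within total variation $p^{-\delta/2}$ of the marginal law of $(X_1,\dots,X_n)$, such that every polynomial $\Psi$ of degree at most $p^\eta$ satisfies*
$$
|\mathbb E_{P^\circ}\Psi-\mathbb E_{Q^{\otimes n}}\Psi|\le p^{-\delta/5}\sqrt{\operatorname{var}_{Q^{\otimes n}}\Psi}.
$$

A random guess has risk $1-1/p$, so in (i) essentially nothing is learned. In (ii), low-degree polynomials cannot separate the sample from pure noise. Passing to $P^\circ$ only removes signal values too rare to be sampled, which would otherwise make high moments infinite.

Since $a<1/2$, we have $\bar\rho<1/4$ exactly when $\rho<1/4$. Under the conditions of Theorem 3, this yields a dichotomy.

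- If $\rho\ge1/4$, losing the response costs at most a factor of order $\log^2n$ in the sample size needed by a polynomial-time method.
- If $\rho<1/4$, it costs a power of $p$ in both computational models. If in addition $q\ge2/a$, then $\bar\rho=\rho$ and the exponents of Theorems 2 and 3 coincide.

For example, the simulations of [6] use signal tail-indices $1/20$, $1/10$, $1/5$ and $3/10$. As $q\to\infty$, the corresponding worst-case exponents tend to $5$, $5/2$, $5/4$ and $1$. With the response, the exponent is $1$ in all four cases.

## 6. Discussion

In the EPLS model, the response does not change the minimax rate. It does solve a search problem for which the best available evidence indicates hardness when the tail gap is below $1/4$. When no response is available and $q>2/a$, selecting extremes by their projections needs polynomially fewer observations, in the worst case, than selecting them by their norm.

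The results have some limits. Theorem 3 concerns two restricted models of computation. It is not a lower bound for all polynomial-time algorithms, and low-degree predictions have known exceptions [19]. It also requires a small $\kappa$. Some condition of this kind is to be expected, since a strong signal is already visible in second moments. For $1/a<q<2/a$, our computational exponents $1/(2a)$ and $1/(4\rho)$ do not match. Finally, the constants have not been optimized and no numerical study is reported.

## 7. Appendix: Proofs

Throughout, $G$ is a standard Gaussian vector independent of all other variables, and $\mu_q$ is the $L^q$ norm of a standard normal variable. We use the binomial bound $\mathbb P(\mathrm{Bin}(n,t)\le nt/2)\le e^{-nt/8}$.

### 7.1. Preliminary results

The first lemma controls the noise over all subsets of the sample at once. This is why its dependence on the response does not matter.

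**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent copies of a random vector $\xi$. Assume that $\mathbb E|u^\top\xi|^q\le1$ for all unit $u$, and that $\mathbb E\|\xi\|^q\le d^{q/2}$. Let $R_k$ be the supremum over unit $u$ of the $k$th largest of the $|u^\top\xi_i|$. Set*
$$
M_k=\max_{|I|=k}\|\bar\xi_I\|,\qquad \lambda_k=(n/k)^{1/q}\sqrt{1+d/k},\qquad \zeta=\tfrac14-\tfrac1{2q}>0 .
$$
*There is $C_1=C_1(q)$ such that, for $1\le k\le n$:*

*(i) $\mathbb P(R_k>C_1x\lambda_k)\le x^{-q\lceil k/2\rceil}$ for $x>0$;*

*(ii) $\mathbb P(M_k>x\lambda_k)\le Cx^{-q}k^{-\zeta q}$ for $x\ge 2C_1/\zeta$.*

By Minkowski's inequality, the dimension of the space is always an admissible value of $d$.

**Proof.** (i) Let $t>0$ and $j=\lceil k/2\rceil$. Let $\mathcal E$ be the event that at least $j$ of the $|G^\top\xi_i|$ exceed $t\sqrt k$.

Condition on a sample with $R_k>t$. Choose a unit vector $u$ and $k$ indices with $|u^\top\xi_i|>t$. Write $G=Nu+G'$ with $G'\perp u$. Both vectors $Nu\pm G'$ are standard Gaussian, and
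$$
\max_\pm|(Nu\pm G')^\top\xi_i|\ge|N|\,|u^\top\xi_i| .
$$
On $\{|N|\ge\sqrt k\}$, at least one of the two vectors therefore realizes $\mathcal E$. The conditional probability of $\mathcal E$ is thus at least $\mathbb P(N\ge\sqrt k)\ge e^{-3k}$.

Next, the seminorm $|v|_*=(\mathbb E|v^\top\xi|^q)^{1/q}$ is $1$-Lipschitz, and $\mathbb E|G|_*\le\mu_q\sqrt d$. Gaussian concentration [27, Theorem 5.2.2] gives $(\mathbb E|G|_*^s)^{1/s}\le C\sqrt{d+s}$ for $s\ge1$. Conditioning on $G$, a union bound and Markov's inequality yield
$$
\mathbb P(R_k>t)\le e^{3k}\,\mathbb P(\mathcal E)\le e^{3k}\binom nj\frac{\mathbb E|G|_*^{qj}}{(t\sqrt k)^{qj}}\le\Big(\frac{C_1\lambda_k}{t}\Big)^{qj}.
$$

(ii) Let $y\ge2$. By (i), the probability that $R_l>C_1y(k/l)^\zeta\lambda_l$ for some $l\le k$ is at most
$$
\sum_{l\le k}y^{-q\lceil l/2\rceil}(l/k)^{\zeta q}\le Cy^{-q}k^{-\zeta q}.
$$
We have $\lambda_l\le(k/l)^{1-2\zeta}\lambda_k$. Outside this event, it follows that
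$$
M_k\le\frac1k\sum_{l\le k}R_l\le C_1y\lambda_k\,k^{-\zeta}\sum_{l\le k}l^{\zeta-1}\le C_1y\lambda_k/\zeta .\qquad\square
$$

Every frame decomposes as $H=BD+E$, where $D=(\bar g_{I_1},\dots,\bar g_{I_K})$ and $E=(\bar\varepsilon_{I_1},\dots,\bar\varepsilon_{I_K})$. For $z>0$, call a family of index sets *$z$-rich* if, for each unit $w\in\mathbb R^K$, it contains a set $I$ with $|w^\top\bar g_I|\ge z$. Put $A=K2^{K+1}$. The next lemma is deterministic.

**Lemma 2.** *(i) A $z$-rich family contains $K$ sets for which $\sigma(D)\ge z/A$.*

*(ii) Suppose that the subsets of $\mathcal B$ of size $k$ form a $z$-rich family, and that $r(W)>0$. Suppose that $|u^\top\bar\varepsilon_I|\le r(W)z/A$ for all these subsets and all unit $u\in W$. Then the frame $\mathcal U(W,\mathcal B,k)$ satisfies $\sigma(D)\ge z/A$.*

**Proof.** (i) The vectors $\bar g_I$ span $\mathbb R^K$. Choose $K$ of them maximizing $|\det D|$. By Cramer's rule, each $\bar g_I$ equals $Dv$ for some $v$ with $\|v\|_\infty\le1$. Hence $z\le\sqrt K\|D^\top w\|$ for every unit $w$.

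(ii) Let $r_\ell=\|B^\top u_\ell\|\ge r(W)$ and $w_\ell=B^\top u_\ell/r_\ell$. For each $I\subset\mathcal B$ of size $k$,
$$
|u_\ell^\top\bar X_I/r_\ell-w_\ell^\top\bar g_I|\le z/A. \tag{1}
$$
Define $\Gamma_{\ell j}=u_\ell^\top h_j/r_\ell$. By construction, $\Gamma$ is upper triangular and $|\Gamma_{\ell j}|\le|\Gamma_{\ell\ell}|$. Richness and (1) give $|\Gamma_{\ell\ell}|\ge z/2$.

Divide each row of $\Gamma$ by its diagonal entry. The result is unit triangular with entries in $[-1,1]$. By back-substitution, its inverse has absolute row and column sums at most $2^{K-1}$. Thus $\sigma(\Gamma)\ge2^{-K}z$.

With $\Omega=(w_1,\dots,w_K)$, inequality (1) gives $\|\Gamma-\Omega^\top D\|\le Kz/A=2^{-K-1}z$. Since $\|\Omega\|\le\sqrt K$, we obtain $\sigma(D)\ge2^{-K-1}z/\sqrt K\ge z/A$. $\square$

From now on, let $M=\max_{|I|=p}\|\bar\varepsilon_I\|$. Let $\tau$ be the smallest $t\le t_0$ of the form $2^jp/n$, $j\ge0$, such that every $J_\ell(t)$ contains at least $2p$ responses. Set $\tau=\infty$ if there is none, and let $z^*=\kappa\tau^{-a}$.

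When $\tau<\infty$, the subsets of size $p$ form a $z^*$-rich family. So do the slices, because any $2p$ consecutive ranks contain a full slice.

**Lemma 3.** *Let $n\ge p$, let $\hat V$ be associated with a list of $p$-frames, and let $\mathcal E$ be an event. Suppose that, on $\mathcal E\cap\{\tau<\infty,\ z^*\ge2A\sqrt KM\}$, the list contains a frame with $\sigma(D)\ge z^*/A$. Then*
$$
\mathbb E\,\Delta(\hat V,V)\le C(p/n)^{2\rho}+\mathbb P(\mathcal E^c).
$$

**Proof.** Every $p$-frame has $\|E\|\le\sqrt KM$. On the stated event, the selected frame $\hat H$ therefore satisfies $\sigma(\hat H)\ge z^*/(2A)$. Since $\|\Pi_{V^\perp}\hat H\|\le\sqrt KM$,
$$
\Delta(\hat V,V)\le(2A\sqrt KM/z^*)^2 .
$$
This inequality is trivial when $z^*<2A\sqrt KM$. Consequently
$$
\mathbb E\,\Delta(\hat V,V)\le C\,\mathbb E[M^2\tau^{2a};\tau<\infty]+\mathbb P(\tau=\infty)+\mathbb P(\mathcal E^c). \tag{2}
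$$

For a grid point $t=xp/n\le t_0$ with $x\ge4$, the binomial bound gives $\mathbb P(\tau>t)\le2Ke^{-x/8}$. Summing over the grid shows that $\mathbb E[\tau^s;\tau<\infty]\le C_s(p/n)^s$ for every $s>0$. Using the largest grid point shows that $\mathbb P(\tau=\infty)\le Cp/n$; this bound is trivial if $p/n\ge t_0/8$.

Fix $s\in(1,q/2)$. Lemma 1(ii) with $d=k=p$ gives $(\mathbb EM^{2s})^{1/s}\le C(n/p)^{2/q}$. Hölder's inequality in (2) and $2\rho<1$ conclude the proof. $\square$

The last lemma builds the models of Theorem 3. Moderate values of the signal are hidden by matching Gaussian moments. Large values are hidden among observations whose noise has a large scale.

**Lemma 4.** *Let $K=1$ and $q\ge2/a$. There is $\kappa_0(a,q)>0$ such that the following holds for $\kappa\le\kappa_0$, every fixed $\eta\in(0,1/8)$ and all large $p$. Put $L=p^{1/4-\eta}$ and $\theta=L^{-1/\rho}$. There are models $P_\beta\in\mathcal P_p$, with a Pareto response and a linear link, and laws $Q$, $P^\circ_\beta$ of a pair $(S,\Xi)\in\mathbb R\times\mathbb R^p$, such that:*

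*(i) Under $Q$, $S$ is bounded, $\Xi$ is standard Gaussian and independent of $S$, and $\kappa_0S\Xi$ satisfies (A$_2$).*

*(ii) The law of $X$ under $P_\beta$ is within total variation $\theta$ of the law of $\kappa_0S\Xi$ under $P_\beta^\circ$.*

*(iii) We have $dP^\circ_\beta/dQ=1+\ell_\beta$, with $\ell_\beta=\sum_{j\ge1}b_j(S)\mathsf h_j(\beta^\top\Xi)$ in $L^2(Q)$, where the $\mathsf h_j$ are the orthonormal Hermite polynomials. The series $\Phi(r)=\sum_{j\ge1}r^j\,\mathbb E_Qb_j(S)^2$ satisfies*
$$
\Phi(L^{-2})\le C\theta\log^2p,\qquad \Phi(r)\le9e^{L^2r}\quad(0\le r\le1).
$$

**Proof.** Let $\alpha=1/a$ and $\mathbb P(Y>y)=y^{-\alpha}$ for $y\ge1$. Let $\varphi$ be the standard normal density. Put $s_*=\theta^{-1/q}$ and $y_*=Ls_*=\theta^{-a}$, so that $\mathbb P(Y>y_*)=\theta$.

*Step 1: moment correction.* Let $j_0$ be the largest integer strictly below $\alpha$. For a constant $y_0>1$ to be chosen, and $p$ so large that $L>y_0$, define
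$$
\gamma_j=\frac1{\sqrt{j!}}\int_{y_0}^L\alpha y^{j-\alpha-1}dy,\qquad j\ge1 .
$$
The Gram matrix of $\mathsf h_0,\dots,\mathsf h_{j_0}$ in $L^2([-1,1])$ is invertible. Hence there is a function $\psi$, polynomial on $[-1,1]$ and zero elsewhere, whose coefficients $\psi_j=\int\psi\,\mathsf h_j$ satisfy
$$
\psi_0=0,\qquad\psi_j=\gamma_j\quad(1\le j\le j_0),\qquad\|\psi\|_\infty\le C(a)\,y_0^{j_0-\alpha}.
$$
Fix $y_0=y_0(a)$ so large that $y_0^{-\alpha}\le1/4$ and $|\psi|\le\varphi/2$. Parseval's identity gives $\sum_j\psi_j^2=\int\psi^2/\varphi\le1$.

*Step 2: construction.* On $(1,s_*]$, let
$$
f_1(s)=\alpha L^{-\alpha}s^{-\alpha-1},\qquad f_0(s)=s^{-q-1}/\log p .
$$
Here $f_1$ is the density of $Y/L$ on that interval. Let $\pi_0=1-y_0^{-\alpha}+\theta$ and $m_0=\pi_0-\int f_0$. For large $p$ we have $m_0\ge1/2$, so the formula
$$
\pi_0\Lambda(ds,dt)=\delta_1(ds)\,\big(m_0\varphi(t)-\psi(t)\big)\,dt+f_0(s)\,ds\,\varphi(t)\,dt
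$$
defines a probability law $\Lambda$. With an independent standard normal variable $N$, generate $(S,T)$ given $Y$ by
$$
(S,T)=\begin{cases}\text{an independent draw from }\Lambda,&Y\le y_0,\\ (1,\,Y+N),&y_0<Y\le L,\\ (Y/L,\,L+N),&L<Y\le y_*,\\ (1,\,Y),&Y>y_*.\end{cases}
$$
Set $\Xi=T\beta+\Pi_{\beta^\perp}G$ and $X=\kappa_0S\Xi$. This defines $P_\beta$, with link $g(y)=\kappa_0y$. Assumption (A$_1$) holds with the interval $[t^{-a},\infty)$.

Define $P_\beta^\circ$ in the same way, except that $(S,T)$ is also drawn from $\Lambda$ when $Y>y_*$. This proves (ii). Under $Q$, let $S$ have the same law as under $P^\circ_\beta$, and let $\Xi$ be an independent standard Gaussian vector.

*Step 3: moments of the noise.* We have $\varepsilon=\kappa_0\{(ST-Y)\beta+S\,\Pi_{\beta^\perp}G\}$. Since $L^{-\alpha}s_*^{q-\alpha}=1$ and $\log s_*\le(\log p)/(4q\rho)$,
$$
\int s^qf_1(s)\,ds\le\frac{\alpha}{q-\alpha},\qquad\int s^qf_0(s)\,ds\le\frac1{4q\rho}.
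$$
Thus $\mathbb ES^q$ is bounded under both $P_\beta$ and $Q$, and so is $\int|st|^q\,d\Lambda$.

Moreover, $|ST-Y|$ is at most $|ST|+y_0$ in the first case of the construction. It equals $S|N|$ in the next two cases, and it vanishes in the last. All the resulting moment bounds depend only on $a$ and $q$. A small enough $\kappa_0(a,q)$ therefore gives (A$_2$) and (i).

*Step 4: Hermite coefficients.* Under $P_\beta^\circ$, the event $\{S=1\}$ has probability $\pi_1\ge m_0\ge1/2$. On this event, $T$ has sub-density
$$
m_0\varphi(t)-\psi(t)+\int_{y_0}^L\varphi(t-y)\,\alpha y^{-\alpha-1}dy .
$$
For $s>1$, the joint density of $(S,T)$ is $f_0(s)\varphi(t)+f_1(s)\varphi(t-L)$.

The likelihood ratio is the conditional density of $T=\beta^\top\Xi$ given $S$, divided by $\varphi$. Its Hermite coefficients are $b_j(s)=\mathbb E[\mathsf h_j(T)\mid S=s]$. Since $\mathbb E\,\mathsf h_j(y+N)=y^j/\sqrt{j!}$,
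$$
\Phi(r)=\frac1{\pi_1}\sum_{j>j_0}(\gamma_j-\psi_j)^2r^j+(e^{L^2r}-1)\int\frac{f_1^2}{f_0+f_1}. \tag{3}
$$
The bounds $\gamma_j\le L^j/\sqrt{j!}$, $\sum\psi_j^2\le1$ and $\int f_1\le1$ give $\Phi(r)\le9e^{L^2r}$ on $[0,1]$.

Now take $r=L^{-2}$. For $j>j_0$ we have $j\ge\alpha$, so $\gamma_j\le\alpha L^{j-\alpha}(\log L)/\sqrt{j!}$. The first term of (3) is then at most $CL^{-2\alpha}\log^2p$. Here $L^{-2\alpha}=\theta^{2\alpha\rho}\le\theta$, because $q\ge2\alpha$. The same condition gives
$$
\int\frac{f_1^2}{f_0}=\alpha^2L^{-2\alpha}\log p\int_1^{s_*}s^{q-2\alpha-1}ds\le CL^{-2\alpha}s_*^{q-2\alpha}\log^2p=C\theta\log^2p .
$$
This bounds the second term of (3) and proves (iii). $\square$

### 7.2. Proofs of main results

**Proof of Proposition 1.** By Rolle's theorem and induction, a nonzero combination $\sum_jv_jx^{c_j}$ has at most $K-1$ positive zeros. It therefore has no zero on at least one of the intervals $[(\ell+1)^{-\gamma},\ell^{-\gamma}]$, $1\le\ell\le2K-1$. By compactness of the unit sphere, on one of them its modulus is at least $c_0\|v\|$, where $c_0>0$ does not depend on $v$.

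Take $J_\ell(t)=[y_{(\ell+1)t},y_{\ell t}]$, which has probability $t$, and $J_{2K}(t)=J_1(t)$. Given a unit vector $w$, let $v_j=w_jg_j(y_t)$. We have $y_{\ell t}/y_t\to\ell^{-\gamma}$ as $t\to0$. The uniform convergence theorem [5, Theorem 1.5.2] gives
$$
w^\top g(y)=\sum_jv_j(y/y_t)^{c_j}+o(\|v\|),
$$
uniformly in $w$ and in $y\in\bigcup_\ell J_\ell(t)$. Since $\|v\|\ge g_1(y_t)$ for small $t$, (A$_1$) follows. For a Pareto response and power links, there is no remainder and the argument applies to all $t\le1/(2K)$. $\square$

**Proof of Theorem 1.** Part (i) follows from Lemma 2(i) and Lemma 3, with $\mathcal E$ the sure event.

For (ii), let $U$ be uniform on $(0,1)$ and $Y=1/U$. Let $g_\ell(y)=\kappa'y^{a_\ell}$, where $a=a_1<\dots<a_K<1/2$ are fixed. By Proposition 1, (A$_1$) holds for a large enough constant $\kappa'$.

Put $d=p-K\ge p/2$, $t=\min(1,p/n)$ and $h=c_0t^\rho$, where $c_0\le1/2$ is chosen below. Let $(e_j)$ be the canonical basis. For $\omega\in\{-1,1\}^d$, set $B=(\beta_\omega,e_2,\dots,e_K)$, with
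$$
\beta_\omega=\sqrt{1-h^2}\,e_1+\frac h{\sqrt d}\sum_{j=1}^d\omega_je_{K+j}.
$$
With $s=t^{-1/q}/(2\mu_q)$, define the noise by
$$
\varepsilon=sG\,\mathbb 1_{\{U\le t\}}+g_1(Y)(e_1-\beta_\omega)\,\mathbb 1_{\{U>t\}} .
$$
Since $\|e_1-\beta_\omega\|\le2h$, every unit vector $u$ satisfies
$$
\mathbb E|u^\top\varepsilon|^q\le2^{-q}+\frac{(2\kappa'h)^qt^{1-aq}}{aq-1}=2^{-q}+\frac{(2\kappa'c_0)^q}{aq-1}.
$$
Hence (A$_2$) holds for small $c_0$.

On $\{U>t\}$, the observation does not depend on $\omega$. On $\{U\le t\}$, it is conditionally Gaussian with covariance $s^2I_p$. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the two samples is therefore
$$
\frac{2nh^2}{ds^2}\int_0^t\kappa'^2u^{-2a}du=Cc_0^2\,\frac{nt}d\le2Cc_0^2 .
$$
For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$.

We conclude by Assouad's argument [25]. Under the uniform prior on $\omega$, every estimator of $\omega_j$ errs with probability at least $1/4$. Coordinate $K+j$ of $\Pi_Ve_1$ equals $\omega_jh\sqrt{(1-h^2)/d}$. Estimating $\omega_j$ by the sign of the same coordinate of $\Pi_{\hat V}e_1$ shows that, under this prior,
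$$
\mathbb E\,\Delta(\hat V,V)\ge\mathbb E\|(\Pi_{\hat V}-\Pi_V)e_1\|^2\ge h^2(1-h^2)/4\ge c\,t^{2\rho}.\qquad\square
$$

**Proof of Proposition 2.** Write $w_i=Y_i-\bar Y_I$ for $i\in I$. We have $|I|/p\to1$ in probability. Karamata's theorem and Chebyshev's inequality, which applies because $2\gamma(c_1+1)<1$, give
$$
\frac{\sum_{i\in I}w_ig(Y_i)}{p\,y_ng(y_n)}\xrightarrow{\ \mathbb P\ }\frac1{1-\gamma(c_1+1)}-\frac1{(1-\gamma)(1-\gamma c_1)}>0 .
$$

Since $\gamma+1/q<1/2$, we can choose $s$ with $\gamma<1/s<1/2-1/q$. Let $s'$ be its conjugate exponent. Karamata's theorem and Markov's inequality give
$$
\|w\|_s\le2\Big(\sum_{i\in I}Y_i^s\Big)^{1/s}=O_{\mathbb P}(p^{1/s}y_n).
$$
Apply Lemma 1(i) to the $\varepsilon_i$ and take a union bound. Uniformly in $l\le2p$, this gives $R_l=O_{\mathbb P}(1)\,(n/p)^{1/q}(p/l)^{1/2+1/q}$. As $s'(1/2+1/q)<1$, Hölder's inequality yields
$$
\Big\|\sum_{i\in I}w_i\varepsilon_i\Big\|\le\|w\|_s\Big(\sum_{l\le|I|}R_l^{s'}\Big)^{1/s'}=O_{\mathbb P}\big(p\,y_n(n/p)^{1/q}\big).
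$$
The ratio of noise to signal is thus $O_{\mathbb P}((n/p)^{1/q}/g(y_n))$. It tends to zero because $q\gamma c_1>1$, and the result follows. $\square$

**Proof of Proposition 3.** Let $\mathbb P(Y>y)=1/y$ for $y\ge1$. Take $g(y)=\kappa y^a\mathbb 1_{\{y\ge2\}}$ and $\varepsilon=\mu_q^{-1}G\,\mathbb 1_{\{Y<2\}}$. For every direction $\beta$, this model belongs to $\mathcal P_p$.

The probability that some $g(Y_i)$ exceeds $\sqrt p/(2\mu_q)$ is at most $Cnp^{-1/(2a)}\to0$. With probability tending to one, more than $n/4$ observations have $Y_i<2$ and $\|X_i\|>\sqrt p/(2\mu_q)$. Outside an event of vanishing probability, the retained observations are therefore pure noise and do not depend on $\beta$. For $\beta$ uniform on the sphere, the average risk is at least $1-1/p-o(1)$. $\square$

**Proof of Theorem 2.** Fix one group. We follow the trajectory started from the tuple of $\mathcal B_0$ that maximizes $\sigma(D)$. Along this trajectory, $W_{j-1}$ is independent of the observations in $\mathcal B_j$. For a constant $x\ge2$ and $1\le k\le p$, put
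$$
z_k=\kappa\Big(\frac m{xk}\Big)^a,\qquad \nu_k=x\Big(\frac mk\Big)^{1/q},\qquad \delta_k=\frac{2A\sqrt K\,\nu_k}{z_k}=C(x)\Big(\frac km\Big)^\rho .
$$
The constant $x$ is chosen first. Then $C_0$ is taken large enough that $xp/m\le t_0$.

*Step 1: a favourable event.* For $0\le j\le J$ and $k=2^j$, consider the following properties, with $W_{-1}=\{0\}$.

- (a) Each interval $J_\ell(xk/m)$ contains at least $k$ responses from $\mathcal B_j$.
- (b) $\|\Pi_{V+W_{j-1}}\bar\varepsilon_I\|\le\nu_k$ for all $I\subset\mathcal B_j$ of size $k$.
- (c) $\|\bar\varepsilon_I\|\le\nu_k\sqrt{p/k}$ for all $I\subset\mathcal B_j$ of size $k$.

Property (a) fails with probability at most $2Ke^{-xk/8}$. For (b), apply Lemma 1(ii) conditionally on the earlier batches, with $d=2K$. For (c), apply it with $d=p$. For large $x$, each of these two properties fails with probability at most $Cx^{-q}2^{-j\zeta q}$.

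These bounds are summable in $j$. We can thus fix $x$, independently of $n$ and $p$, so that all the properties hold with probability at least $1/2$. We work on this event.

*Step 2: the sample size condition.* We have
$$
\max_{1\le k\le p}\frac{p\,\delta_k^4}k=C(x)^4\,\frac{\max(p,p^{4\rho})}{m^{4\rho}}=C(x)^4\Big(\frac{p^{\max(1,1/(4\rho))}}m\Big)^{4\rho}.
$$
Since $R(J+1)\le C\log^2n$, a large enough $C_0$ ensures that
$$
\delta_k^2\le\tfrac14\sqrt{k/p},\quad\text{and hence}\quad\delta_k\le\tfrac12,\qquad 1\le k\le p. \tag{4}
$$

*Step 3: induction.* Suppose that the frame $H=BD+E$ at stage $j$ satisfies $\sigma(D)\ge z_k/A$, where $k=2^j$. For a unit vector $v\in\mathbb R^K$, properties (b) and (c) give
$$
\|B^\top Hv\|\ge\frac{z_k}A-\sqrt K\nu_k\ge\frac{z_k}{2A},\qquad\|\Pi_{V^\perp}Hv\|\le\sqrt K\nu_k\sqrt{p/k}.
$$
Thus $H$ has rank $K$ and, by (4),
$$
r(W_j)\ge\Big(1+\frac{p\,\delta_k^2}k\Big)^{-1/2}\ge\frac12\min\Big(1,\frac{\sqrt{k/p}}{\delta_k}\Big)\ge\delta_k. \tag{5}
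$$

By (a), the subsets of $\mathcal B_j$ of size $k$ form a $z_k$-rich family. The supposition therefore holds at $j=0$ by Lemma 2(i). If it holds at stage $j-1$, then (5) gives
$$
r(W_{j-1})\ge\delta_{k/2}\ge\delta_k/2\ge A\nu_k/z_k .
$$
Together with (b), this is the hypothesis of Lemma 2(ii), so the supposition holds at stage $j$.

At the last stage, $k>p/2$ and $\delta_k\le1/2$. Inequality (5) then gives $r(W_J)\ge1/2$.

*Step 4: conclusion.* Let $\mathcal E$ be the event that some trajectory ends with $r(W_J)\ge1/2$. The groups are independent, so $\mathbb P(\mathcal E^c)\le2^{-R}\le1/n$.

On $\mathcal E\cap\{\tau<\infty,\ z^*\ge2A\sqrt KM\}$, that trajectory satisfies $M\le r(W_J)z^*/A$. Lemma 2(ii) is deterministic, so it applies although $W_J$ depends on the sample. It shows that the output frame has $\sigma(D)\ge z^*/A$. Lemma 3 and $1/n\le(p/n)^{2\rho}$ complete the proof. $\square$

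**Proof of Theorem 3.** Increasing $q$ shrinks $\mathcal P_p$. We may therefore replace $q$ by $\max(q,2/a)$, after which $\rho=\bar\rho$. Take the models of Lemma 4. We view functions of $X$ as functions of $(S,\Xi)$ through $X=\kappa_0S\Xi$, and keep the letter $Q$ for the induced law of $X$. With $r_0=L^{-2}$,
$$
n\theta\le p^{-\delta/2},\qquad n\Phi(r_0)\le Cp^{-\delta/2}\log^2p\to0. \tag{6}
$$

Let $\beta,\beta'$ be independent and uniform on the sphere, and let $r=\beta^\top\beta'$. Orthogonality of the Hermite polynomials gives $\langle\ell_\beta,\ell_{\beta'}\rangle_Q=\Phi(r)$. The even moments of $r$ are bounded by those of $\mathcal N(0,1/p)$, so $\mathbb Ee^{sr}\le e^{s^2/(2p)}$ for all real $s$. It follows that
$$
\mathbb P(|r|>r_0)\le2e^{-p^{4\eta}/2},\qquad\mathbb E[\Phi(|r|);|r|>r_0]\le Ce^{-p^{4\eta}/4}. \tag{7}
$$
The second bound uses Lemma 4(iii), the Cauchy–Schwarz inequality and $L^4\le p$.

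*Part (i).* Fix a query $\chi$. Let $x_0=\mathbb E_Q\chi$ and $x_\beta=\mathbb E_{P_\beta}\chi$. Consider the two sets
$$
\mathcal S_\pm=\Big\{\beta:\ \pm\langle\ell_\beta,\chi\rangle_Q>\sqrt{x_0(1-x_0)/(16n)}\Big\}.
$$
Suppose that one of them has measure $\omega>0$, and let $\bar\ell$ be the average of $\ell_\beta$ over it. The function $\bar\ell$ is centered, and $\operatorname{var}_Q\chi\le x_0(1-x_0)$. The Cauchy–Schwarz inequality and (7) give
$$
\frac1{16n}\le\|\bar\ell\|_{L^2(Q)}^2\le\Phi(r_0)+C\omega^{-2}e^{-p^{4\eta}/4}.
$$
By (6), this forces $\omega\le\exp(-p^{3\eta})$ for large $p$, uniformly in $\chi$.

Let $\beta\notin\mathcal S_+\cup\mathcal S_-$ and $y=|x_\beta-x_0|$. Since $x_0(1-x_0)\le x_\beta(1-x_\beta)+y$, Lemma 4(ii) gives
$$
y\le\theta+\sqrt{\frac{x_0(1-x_0)}{16n}}\le\theta+\sqrt{\frac{x_\beta(1-x_\beta)}{16n}}+\frac y2+\frac1{32n}.
$$
For large $p$ we have $\theta\le1/(8n)$, whence $y\le\max(1/n,\sqrt{x_\beta(1-x_\beta)/n})$. Thus $x_0$ is an admissible answer.

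Let the oracle answer $x_0$ whenever this is admissible, and $x_\beta$ otherwise. Fix the internal randomness of the algorithm, and run it with the answers given by $Q$. The queries and the output $V_0$ of this run do not depend on $\beta$. The actual run coincides with it, except for a set of $\beta$ of measure at most $2\exp(p^\eta-p^{3\eta})\le1/p$. Since $\mathbb E\,\Delta(V_0,\operatorname{span}\beta)=1-1/p$, part (i) follows.

*Part (ii).* Let $P^\circ$ be the average of $(P_\beta^\circ)^{\otimes n}$ over $\beta$. The total variation bound follows from Lemma 4(ii) and (6).

Put $j_1=\lfloor p^\eta\rfloor$. Let $\mathcal H\subset L^2(Q^{\otimes n})$ be the space of polynomials of degree at most $j_1$ in $\Xi_1,\dots,\Xi_n$, with coefficients depending on $S_1,\dots,S_n$. It contains $\Psi$. The projection of $\prod_i(1+\ell_\beta(S_i,\Xi_i))$ on $\mathcal H$ keeps exactly the Hermite terms of total degree at most $j_1$. Hence
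$$
\Big\|\Pi_{\mathcal H}\frac{dP^\circ}{dQ^{\otimes n}}-1\Big\|^2=\mathbb E\,\Phi_n(r),
$$
where $\Phi_n$ is the power series $(1+\Phi)^n-1$ truncated at degree $j_1$.

The coefficients of $\Phi_n$ are nonnegative, and $\Phi_n(r_0)\le2n\Phi(r_0)$ for large $p$. Therefore $|\Phi_n(r)|\le2n\Phi(r_0)$ when $|r|\le r_0$, and $|\Phi_n(r)|\le2n\Phi(r_0)r_0^{-j_1}$ when $|r|\le1$. By (6) and (7),
$$
\mathbb E\,\Phi_n(r)\le2n\Phi(r_0)\big(1+2p^{j_1/2}e^{-p^{4\eta}/2}\big)\le p^{-2\delta/5}
$$
for large $p$. The Cauchy–Schwarz inequality, applied to $\Psi-\mathbb E_{Q^{\otimes n}}\Psi$, proves (ii). $\square$
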